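# Proper Solutions in Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the lexicographic characterization of proper solutions from linear programming to programming over symmetric cones, which includes second-order cone and semidefinite programming. With properness expressed through lexicographic beliefs, we show that the proper equilibria of every zero-sum game over symmetric cones form its spectral nucleolus. Consequently, for a dual pair with attained and equal optimal values, the proper solutions are exactly the optimal solutions that lexicographically maximize the ordered eigenvalues of the normalized slack. Neither strict feasibility nor strict complementarity is assumed. An example shows that the statement fails if Myerson's limit definition is transcribed literally.

**Key Words.** Symmetric cones, semidefinite programming, game theory, proper equilibria, nucleolus.

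## 1. Introduction

When an optimization problem has several solutions, it is natural to prefer those that best withstand changes in the data. For linear programming, Fiestras-Janeiro, García-Jurado, and Puerto (Ref. 1) proposed the solutions that correspond to the proper equilibria (Ref. 2) of the associated symmetric game. Their main result, Theorem 3.4 of Ref. 1, says that these solutions lexicographically maximize the ordered vector of normalized slacks and are determined by their normalized slacks. It rests on the theorem of van Damme and of Potters and Tijs that the proper equilibria of a matrix game form its nucleolus (Refs. 3–4).

Later work has examined other refinements of linear programming solutions (Ref. 5), the computation of proper equilibria in matrix and polytope games (Refs. 6–7), and games whose equilibria give strictly complementary solutions (Ref. 8). In all of this work, the strategy sets are polyhedral. Zero-sum games over cones and their relation to conic duality have also been studied (Refs. 9–12), but we have found no nonpolyhedral version of the theorems of Refs. 1 and 3–4.

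There is a real obstacle. Abernethy, Schapire, and Syed (Ref. 13) showed that lexicographic maxima over nonpolyhedral convex sets can be unstable. We find that a similar effect can make ε-proper equilibria converge to the worst optimal solution of a semidefinite program. We therefore start from the description of proper equilibria by lexicographic beliefs, due to Blume, Brandenburger, and Dekel (Ref. 14). As beliefs, we take sequences of the kind used in facial reduction (Ref. 15). For matrix games, the resulting concept is exactly Myerson's.

In this paper, we prove that, with this concept, the theorem of Refs. 3–4 holds over all symmetric cones. We deduce Theorem 3.4 of Ref. 1, together with its converse, for every dual pair of symmetric cone programs with attained and equal optimal values. The main difficulty is to show that proper equilibria exist, since they can no longer be obtained by taking arbitrary limits.

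Section 2 contains the notation and the preliminary results. In Section 3, we define proper solutions, determine when they exist, and prove the main theorem. Appendix A contains the construction of proper equilibria. Appendix B compares our definition with the limit definition and gives the example.

## 2. Symmetric Cone Games and Conic Programming

Let $V$ be a Euclidean Jordan algebra with unit $e$, trace inner product, and cone of squares $K$. Every symmetric cone arises in this way; see Ref. 16 for this and for the facts below. The reader may think of block-diagonal symmetric matrices, for which $K$ is the positive semidefinite cone and idempotents are orthogonal projectors. Diagonal matrices give linear programming.

For an idempotent $F$, put
$$V(F)=\{v\mid F\circ v=v\},\qquad K(F)=K\cap V(F),\qquad \Delta(F)=\{v\in K(F)\mid \operatorname{tr}v=1\}.$$
We write $G\le F$ if the idempotent $G$ lies in $V(F)$. The orthogonal projection of $v$ on $V(F)$ is denoted by $v_F$; for matrices, $v_F=FvF$. This projection maps $K$ onto the face $K(F)$. The support of $v\in K$ is the least $F$ with $v\in V(F)$. For $u,v\in K$, we have $\langle u,v\rangle=0$ if and only if $u\in K(e-\operatorname{supp}v)$. If $F,G,H$ are mutually orthogonal, $u\in V(F+G)$, and $v\in V(G+H)$, then
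$$u_{G+H}=u_G,\qquad \langle u,v\rangle=\langle u_G,v_G\rangle. \tag{1}$$

The vector of eigenvalues of $v$ in nondecreasing order is $\theta(v)$, with first entry $\theta_1(v)$. The eigenvalues of $v_F$ are always taken in $V(F)$. Spectral idempotents are listed by increasing eigenvalue. Deleting common eigenvalues does not affect a lexicographic comparison of two such vectors.

Given nonzero orthogonal idempotents $R_1,\dots,R_q$ with sum $R$, put $U_j=R_j+\dots+R_q$ and $U_{q+1}=0$. We say that $v+v'$ has type $j$ if
$$v\in K(U_j)\setminus V(U_{j+1}),\qquad v'\in V(U_{j+1}).$$
The elements of types $1,\dots,q$ form a convex cone $\mathcal C(R_1,\dots,R_q)$, which contains $K(R)\setminus\{0\}$ but not $0$. The next lemma plays the role of Kohlberg's criterion (Ref. 17).

**Lemma 2.1.** Let $s$ have spectral idempotents $R_1,\dots,R_q$, and let $\mathcal C=\mathcal C(R_1,\dots,R_q)$.

(i) If $\theta(s')\ge_{\rm lex}\theta(s)$ and $s'\ne s$, then $s'-s\in\mathcal C$.

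(ii) If $g\in\mathcal C$, then $\theta(s+\epsilon g)>_{\rm lex}\theta(s)$ for small $\epsilon>0$.

Hence, on a nonempty compact convex set $\Sigma$, the map $\theta$ has exactly one lexicographic maximizer. A point $s\in\Sigma$ is this maximizer if and only if $\Sigma\cap(s+\mathcal C)=\emptyset$.

**Proof.** Write $s=\sum_i\mu_iR_i$.

(i) Take the largest $j$ with $s'-s\in V(U_j)$. Deleting the common eigenvalues on $R_1,\dots,R_{j-1}$ shows that $v=s'_{U_j}-\mu_jU_j$ lies in $K(U_j)$. Moreover, $s'-s-v\in V(U_{j+1})$. By the choice of $j$, we have $v\notin V(U_{j+1})$.

(ii) Let $g=v+v'$ have type $j$. Then
$$s+\epsilon g=\sum_{i<j}\mu_iR_i+\mu_jU_j+\epsilon v+\Big[\sum_{i>j}(\mu_i-\mu_j)R_i+\epsilon v'\Big].$$
For small $\epsilon$, the bracket lies in $K$ and has support $U_{j+1}$. Thus, the eigenvalues below $\mu_j$ are unchanged, and the multiplicity of $\mu_j$ falls. □

For a finite sequence $\mathbf a=(a_1,\dots,a_m)$ in $V$, put
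$$\mathbf a(v)=(\langle a_1,v\rangle,\dots,\langle a_m,v\rangle).$$
Signs and minima of such vectors are always understood lexicographically, and linear maps act on sequences term by term.

For $F\neq0$, the minimizers of $\mathbf a$ over $\Delta(F)$ form a set $\Delta(\beta)$. The idempotent $\beta=\beta(\mathbf a,F)$ is found by starting with $E=F$ and replacing $E$ by the first spectral idempotent of $(a_l)_E$, for $l=1,\dots,m$. Clearly,
$$\beta(\mathbf a,F-W)=\beta(\mathbf a,F)-W,\quad\text{if } W\le\beta(\mathbf a,F)\text{ and }W\ne\beta(\mathbf a,F). \tag{2}$$

The sequence $\mathbf a$ is nonnegative on $K(F)$ if and only if there are idempotents $F=F_0\ge\dots\ge F_m$ such that each $(a_l)_{F_{l-1}}$ lies in $K$ and has support $W_l=F_{l-1}-F_l$. We call the $F_l$ the *null idempotents* and the $W_l$ the *blocks* of $\mathbf a$ in $F$; when $F$ is not mentioned, it is $e$. The terms $a_1,\dots,a_l$ vanish on $V(F_l)$, and $K(F_l)$ is their common zero set in $K(F)$.

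**Lemma 2.2.** Let $\mathbf a$ be nonnegative on $K(R)$, where $R=R_1+\dots+R_q$.

(i) If $U$ is a null idempotent of $\mathbf a$ in $R$, $v\in K(R)\setminus V(U)$, and $v'\in V(U)$, then $\mathbf a(v+v')>_{\rm lex}0$.

(ii) The sequence $\mathbf a$ is positive on $\mathcal C(R_1,\dots,R_q)$ if and only if $U_1,\dots,U_{q+1}$ are among its null idempotents in $R$.

**Proof.** If $U=F_l$, the first $l$ terms vanish on $v'$ and are positive on $v$. This proves (i) and the sufficiency in (ii).

For the necessity, note that $F_0=U_1$ and $F_m=0$. For $1<j\le q$, let $a_l$ be the first term that does not vanish on $V(U_j)$, so that $U_j\le F_{l-1}$. If $U_j\ne F_{l-1}$, then $F_{l-1}+V(U_j)$ is contained in both $\mathcal C(R_1,\dots,R_q)$ and $V(F_{l-1})$. But $a_l$ takes negative values on this set, a contradiction. □

A *symmetric cone game* $\Gamma=(\Delta_1,\Delta_2,A)$ is given by two algebras $V_1,V_2$ and a linear map $A:V_2\to V_1$ with adjoint $A^t$. Player $i$ chooses a strategy in the set $\Delta_i$ of elements of $K_i$ with trace one, and player 2 pays $\langle\xi,A\eta\rangle$ to player 1.

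Let $N_I(\Gamma)$ and $N_{II}(\Gamma)$ be the sets of lexicographic maximizers of $\theta(A^t\xi)$ over $\Delta_1$ and of $\theta(-A\eta)$ over $\Delta_2$. The *spectral nucleolus* is
$$N(\Gamma)=N_I(\Gamma)\times N_{II}(\Gamma).$$
It is nonempty and consists of pairs of optimal strategies. By Lemma 2.1, $A^t\xi$ and $A\eta$ are constant on it.

The game is *symmetric* if $V_1=V_2$ and $A=-A^t$. In this case, we write $M=A^t$. The value is zero, and a strategy $\xi$ is optimal if and only if $M\xi\in K$.

Consider now the dual pair
$$\begin{aligned}
\text{(P)}\quad&\max\ \langle c,x\rangle,&&\text{s.t. } b-A^tx\in K_2,\ x\in K_1,\\
\text{(D)}\quad&\min\ \langle b,y\rangle,&&\text{s.t. } Ay-c\in K_1,\ y\in K_2.
\end{aligned}$$
We call it *finite* if both problems have optimal solutions and their values agree. Its associated symmetric game is played on $V_1\times V_2\times\mathbb R$, with
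$$M(x,y,\tau)=\big(Ay-\tau c,\ \tau b-A^tx,\ \langle c,x\rangle-\langle b,y\rangle\big). \tag{3}$$
For a pair $(X,Y)$ of optimal solutions, put
$$h(X,Y)=(AY-c,\ b-A^tX),\qquad \lambda=\operatorname{tr}X+\operatorname{tr}Y+1,\qquad \xi(X,Y)=(X,Y,1)/\lambda.$$
The following lemma is Dantzig's correspondence (compare Refs. 1 and 10).

**Lemma 2.3.** For a finite pair, the optimal strategies with $\tau>0$ are exactly the $\xi(X,Y)$. Moreover, $M\xi(X,Y)=(h(X,Y)/\lambda,\,0)$.

**Proof.** For $\tau>0$, the vector (3) lies in $K$ if and only if $x/\tau$ and $y/\tau$ are feasible and $\langle c,x\rangle\ge\langle b,y\rangle$. Now apply weak duality. □

## 3. Proper Solutions in Symmetric Cone Programming

A *lexicographic strategy* is a finite sequence that is positive on $K\setminus\{0\}$ and whose first term is a strategy. The later terms represent corrections of successively smaller order and need not lie in $K$.

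Let $\mathbf x$ be nonnegative on $K$, with null idempotents $F_l$ and blocks $W_l$. We say that $\mathbf x$ *respects* a sequence of losses $\mathbf a$ if
$$W_l\le\beta(\mathbf a,F_{l-1}),\quad\text{whenever } W_l\ne0.$$
In words, the strategies that first receive weight at order $l$ are best replies among those that have not yet received any.

**Definition 3.1.** A pair $(\xi,\eta)$ is a *proper equilibrium* of $\Gamma$ if there are lexicographic strategies $\mathbf x,\mathbf y$, with first terms $\xi,\eta$, such that $\mathbf x$ respects $-A\mathbf y$ and $\mathbf y$ respects $A^t\mathbf x$.

In a matrix game, this says that every pure strategy receives weight at some order, and that a better reply does so before a worse one. These are the full-support and respect-of-preferences conditions of Ref. 14.

The following theorem is proved in Appendix A.

**Theorem 3.1.** Let $\Gamma$ be symmetric, and let $\xi\in N_I(\Gamma)$. There is a lexicographic strategy $\mathbf z$, with first term $\xi$, that respects $M\mathbf z$.

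**Theorem 3.2.** For every symmetric cone game $\Gamma$, the set of proper equilibria is $N(\Gamma)$.

**Proof.** Let $(\xi,\eta)$ be proper, with sequences $\mathbf x,\mathbf y$, and let $R_1,\dots,R_q$ be the spectral idempotents of $A^t\xi$. Suppose that a null idempotent $F\ne U_{j+1}$ of $\mathbf y$ satisfies $U_{j+1}\le F\le U_j$. Then the next block lies below $\beta(A^t\mathbf x,F)\le F-U_{j+1}$. Hence, the null idempotents of $\mathbf y$ pass through every $U_j$, and $\mathbf y$ is positive on $\mathcal C(R_1,\dots,R_q)$.

On the other hand, $\xi$ minimizes $-A\mathbf y$, so $\mathbf y(A^tx-A^t\xi)\le_{\rm lex}0$ for all $x\in\Delta_1$. By Lemma 2.1, $\xi\in N_I(\Gamma)$. Similarly, $\eta\in N_{II}(\Gamma)$.

Next, we obtain one proper equilibrium by the symmetrization of Ref. 18. Define $\hat A$ by
$$\langle x,\hat Ay\rangle=\kappa\operatorname{tr}x\operatorname{tr}y-\langle x,Ay\rangle,$$
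with $\kappa$ so large that this is positive on $\Delta_1\times\Delta_2$. Apply Theorem 3.1 to the game (3) formed from $\hat A$, with $b$ and $c$ the units. Write the resulting sequence as $(\mathbf x,\mathbf y,\boldsymbol\tau)$.

Its first term is optimal. If $\tau_1=0$, then (3) gives $x_1=0$ and then $y_1=0$, which is impossible. Thus $\tau_1>0$, and (3) gives $y_1\ne0$ and $x_1\neq0$. Null idempotents and blocks split according to the factors of the algebra. Also, the first two components of (3) differ from $-Ay$ and $A^tx$ by multiples of the units. Therefore, $\mathbf x$ respects $-A\mathbf y$ and $\mathbf y$ respects $A^t\mathbf x$. After rescaling, $(x_1,y_1)$ is a proper equilibrium, and so it lies in $N(\Gamma)$.

Finally, let $(\xi,\eta)\in N(\Gamma)$. Then $A^t\xi=A^tx_1$ and $A\eta=Ay_1$. Placing $\xi$ before $\mathbf x$ and $\eta$ before $\mathbf y$ therefore changes no preferences. Moreover, $\xi\in\Delta(E)$, where $E=\beta(-A\mathbf y,e)$. By (2), $e-E$ is a null idempotent of $\mathbf x$. The blocks of $(\xi,\mathbf x)$ up to that point have sum $E$, so they consist of best replies, and the later blocks are unchanged. The same holds for player 2. Hence, $(\xi,\eta)$ is proper. □

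For a matrix game, $N(\Gamma)$ is the set of Myerson's proper equilibria (Refs. 3–4). Thus, for linear programs, the next definition agrees with that of Ref. 1.

**Definition 3.2.** A pair $(X,Y)$ of optimal solutions of a finite pair (P, D) is a *proper solution* if $\xi(X,Y)$ is a component of a proper equilibrium of the associated game.

Proper solutions need not exist, even for linear programs (Ref. 1, Example 3.1). Let $\Omega$ be the set of optimal strategies with $\tau=0$.

**Theorem 3.3.** A finite pair has a proper solution if and only if some optimal pair $(X,Y)$ satisfies
$$\theta(M\xi(X,Y))\ge_{\rm lex}\theta(M\zeta),\quad\text{for all }\zeta\in\Omega.$$
This holds, in particular, if both optimal solution sets are bounded.

**Proof.** Necessity follows from Theorem 3.2. For sufficiency, take $\zeta\in N_I(\Gamma)$. If $\zeta\notin\Omega$, it gives a proper solution. If $\zeta\in\Omega$, the inequality shows that $\xi(X,Y)\in N_I(\Gamma)$.

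If $(x,y,0)\in\Omega$, then $(X+tx,Y+ty)$ is optimal for all $t\ge0$, by Lemma 2.3. So boundedness implies $\Omega=\emptyset$. □

Call $(b',c')$ a *stable direction* for $(X,Y)$ if, for all small $|t|$, the pair $(X,Y)$ is feasible with equal objective values for the data $(b+tb',c+tc')$. We can now state the main result.

**Theorem 3.4.** Let (P, D) be a finite dual pair of symmetric cone programs. Let $(\tilde X,\tilde Y)$ be an optimal pair, with normalizing factor $\tilde\lambda$.

(i) The pair $(\tilde X,\tilde Y)$ is proper if and only if
$$\theta\big(h(\tilde X,\tilde Y)/\tilde\lambda\big)\ge_{\rm lex}\theta\big(h(X,Y)/\lambda\big),\quad\text{for every optimal pair }(X,Y).$$

If $(\tilde X,\tilde Y)$ is proper, the following statements hold for every optimal pair $(X,Y)$.

(ii) The pair $(X,Y)$ is proper if and only if $h(X,Y)/\lambda=h(\tilde X,\tilde Y)/\tilde\lambda$.

(iii) We have $\operatorname{supp}h(X,Y)\le\operatorname{supp}h(\tilde X,\tilde Y)$, and every stable direction for $(X,Y)$ is stable for $(\tilde X,\tilde Y)$.

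**Proof.** Put $\tilde\xi=\xi(\tilde X,\tilde Y)$ and $\xi=\xi(X,Y)$. By Theorem 3.2, properness means membership in $N_I(\Gamma)=N_{II}(\Gamma)$. Lemma 2.3 then gives the necessity in (i), and the uniqueness in Lemma 2.1 gives (ii).

For the sufficiency in (i), suppose that $\tilde\xi\notin N_I(\Gamma)$, and take $\zeta\in N_I(\Gamma)$. By Lemma 2.1, for small $\epsilon>0$, the optimal strategy $\tilde\xi+\epsilon(\zeta-\tilde\xi)$ has a larger value of $\theta\circ M$ than $\tilde\xi$. Its last coordinate is positive, so it gives an optimal pair that violates the inequality.

If the first assertion of (iii) failed, the element $M(\xi+\tilde\xi)/2$ of $K$ would have fewer zero eigenvalues than $M\tilde\xi$. This contradicts $\tilde\xi\in N_I(\Gamma)$.

For the second assertion, write $h=h(X,Y)$ and $g=(-c',b')$. The perturbed slack $h+tg$ lies in the cone for all small $|t|$ if and only if $g\in V(\operatorname{supp}h)$. In that case, the duality gap $\langle(X,Y),h+tg\rangle$ is zero. So the stable directions correspond to the subspace $V(\operatorname{supp}h)$, and the result follows. □

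Theorem 3.4 shows that a proper solution has a slack of the greatest possible rank and the largest space of stable directions. Among the optimal pairs with this property, it makes the least positive normalized eigenvalue as large as possible, then the next one, and so on.

## 4. Appendix A: Construction of a Proper Equilibrium

We prove Theorem 3.1 by adding one term at a time. Each term changes the preferences that the later terms must respect, so it has to be chosen in a way that allows the sequence to be continued. Throughout, $M^t=-M$.

**States.** A *state* is a sequence $\mathbf z=(z_1,\dots,z_p)$, with $z_1=\xi$, that is nonnegative on $K$ and respects $M\mathbf z$. Let $R$ be its last null idempotent, and put $S=e-R$. We must reach a state with $R=0$.

The *classes* of a state are
$$R_1=\beta(M\mathbf z,R),\qquad R_2=\beta(M\mathbf z,R-R_1),\qquad\dots,\qquad R_q,$$
with sum $R$. Put $T=R_1$ and $\mathcal C=\mathcal C(R_1,\dots,R_q)$, with $\mathcal C=\emptyset$ if $R=0$.

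Let $\mathcal D$ be the convex cone generated by the differences $u-v$, where $u\in\Delta(F_{l-1})$, $v\in\Delta(W_l)$, and $W_l$ is a nonzero block of $\mathbf z$. Then $\mathbf z$ respects $\mathbf a$ if and only if $\mathbf a$ is nonnegative on $\mathcal D$. An *obstruction* to the state is a $d\in\mathcal D$ with $Md\in\mathcal C$.

Fix $w\in\Delta(W)$, where $W$ is the last nonzero block. To *normalize* a sequence is to replace each term $a$ by $a-\langle a,w\rangle e$. This does not change its values on $\mathcal D$, whose elements have trace zero.

**Lemma 4.1.** Let $\mathbf a=(a_1,\dots,a_m)$ be normalized and nonnegative on $\mathcal D$. Then $\mathbf a$ is nonnegative on $K(R)$, and each of its null idempotents $G_l$ in $R$ is either $0$ or $\beta((a_1,\dots,a_l),R)$. If $a_1,\dots,a_l$ vanish at $d\in\mathcal D$, then
$$d\in V(S+G_l),\qquad d_R\in K(G_l),\qquad \langle a_{l+1},d-d_R\rangle\ge0\ \text{ if } l<m.$$

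**Proof.** The first assertions hold because $u-w\in\mathcal D$ for all $u\in\Delta(R)$.

For the others, it suffices to consider a generator $d=u-v$ at which $\mathbf a'=(a_1,\dots,a_l)$ vanishes. Renumber the nonzero blocks of $\mathbf z$ as $W_1,\dots,W_n$, and let $v\in\Delta(W_i)$. Then $u\in\Delta(E)$, where $E=\beta(\mathbf a',W_i+\dots+W_n+R)$. Repeated use of (2) gives
$$E=W_i+\dots+W_j+G,$$
where either $G=0$, or $j=n$ and $G=\beta(\mathbf a',R)$. In the latter case $w\in\Delta(E)$, so $G=G_l$. This proves the two inclusions.

If $l<m$, each $W_k$ with $i\le k\le j$ lies below the first spectral idempotent of $(a_{l+1})_{W_k+\dots+W_j+G}$. Hence,
$$(a_{l+1})_E=\sum_{k=i}^j\alpha_kW_k+(a_{l+1})_G,\qquad \alpha_i\le\dots\le\alpha_j,$$
and
$$\langle a_{l+1},d-d_R\rangle=\sum_{k=i}^j\alpha_k\langle W_k,u\rangle-\alpha_i\ \ge\ -\alpha_i\langle G,u\rangle.$$
If $G\ne0$, then $\alpha_i\le\alpha_n=0$ by normalization. So the right side is nonnegative. □

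Suppose from now on that $R\ne0$. Let $\mathcal D_0$ be the set of $d\in\mathcal D$ at which $M\mathbf z$ vanishes. Call the state *tied* if $(M\mathbf z)(u)=(M\mathbf z)(w)$ for $u\in\Delta(T)$. By Lemma 4.1, every $d\in\mathcal D_0$ satisfies $d\in V(S+T)$ and $d_R\in K(T)$. If the state is not tied, then $\mathcal D_0\subset V(S)$.

**Moves.** A *move* is a $z\in V$ such that:

(M1) $z_R\in K(T)$;

(M2) $\langle z_T,Mz\rangle=\theta_1((Mz)_T)\operatorname{tr}z_T$;

(M3) $\langle Mz,d\rangle\ge0$, for all $d\in\mathcal D_0$.

Then $(\mathbf z,z)$ is a state. By (2), its classes are obtained by splitting each $R_j$ into the spectral idempotents of $(Mz)_{R_j}$ and subtracting $\operatorname{supp}z_T$ from the very first one, which is dropped if nothing remains.

A move is *useful* if $z_T\ne0$, or some $(Mz)_{R_j}$ is not a multiple of $R_j$, or $Mz$ does not vanish on $\mathcal D_0$. A useful move increases lexicographically the integer triple
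$$(\operatorname{tr}S,\ q,\ -\dim\operatorname{span}\mathcal D_0). \tag{4}$$

An obstruction $d$ to $(\mathbf z,z)$ can be written as
$$d=d'+d'',\qquad d'\in\mathcal D,\qquad d''=\gamma(u-v), \tag{5}$$
with $\gamma\ge0$, $u\in\Delta(R)$, and $v\in\Delta(\operatorname{supp}z_T)$. If $z_T=0$, then $d''=0$.

**Lemma 4.2.** Let $z$ be a move, and let $d$ be an obstruction to $(\mathbf z,z)$. Then, for small $\epsilon>0$:

(i) $d'\in\mathcal D_0$, $d''\in V(T)$, and $\operatorname{tr}d_T=\operatorname{tr}d'_R\ge0$;

(ii) if $Md\in V(U_j)\setminus V(U_{j+1})$, then $\theta((Mz+\epsilon Md)_{R_j})>_{\rm lex}\theta((Mz)_{R_j})$;

(iii) $z+\epsilon d$ is a move.

**Proof.**

(i) We have $Md\in V(R-\operatorname{supp}z_T)$, on which $(\mathbf z,z)$ vanishes. By skew-symmetry, $(M\mathbf z,Mz)$ vanishes at $d$. It is nonnegative at $d'$ and $d''$, so it vanishes at both. Let $E$ be the first spectral idempotent of $(Mz)_T$. Then $\gamma u\in K(E)$, and Lemma 4.1 gives $d'_R\in K(E)$. This proves (i).

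(ii) The type of $Md$ in the new state corresponds to a class below $R_j$. Hence, $(Md)_{R_j}$ lies in the cone $\mathcal C(\cdot)$ formed from the spectral idempotents of $(Mz)_{R_j}$. Apply Lemma 2.1 in $V(R_j)$.

(iii) The element $(z+\epsilon d)_R=z_T+\epsilon d'_R+\epsilon d''$ lies in $K(E)$, which gives (M1).

By (ii), the element
$$g=(Mz+\epsilon Md)_T-\theta_1((Mz)_T)\,T$$
lies in $K$. Moreover, $z_T,d_T\in V(E)$ and $\langle z_T,Md\rangle=0$, while (1) gives $\langle d_T,(Md)_T\rangle=\langle d,Md\rangle=0$. Thus $\langle z_T+\epsilon d_T,g\rangle=0$, which gives (M2).

Let $a=Mz-\langle Mz,w\rangle e$. For $f\in\mathcal D_0$,
$$\langle Mz+\epsilon Md,f\rangle=\langle a,f-f_R\rangle+\langle a+\epsilon Md,f_R\rangle.$$
The first term is nonnegative by Lemma 4.1. If the state is not tied, then $f_R=0$. If it is tied, then $a_T\in K$ by Lemma 4.1, so $(a+\epsilon Md)_T\in K$ by (ii). This gives (M3). □

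**Lemma 4.3.** If a state with $R\ne0$ has no obstruction, there is a useful move $z$ such that $(\mathbf z,z)$ has no obstruction.

**Proof.** By Lemma 4.2, an obstruction improves the move. We therefore look for a move that cannot be improved. The starting move is chosen so that all the maxima involved are attained.

**Step 1. Separation.** We separate the disjoint convex cones $\mathcal C$ and $M\mathcal D_0$ lexicographically (compare Ref. 19). Start with $L=V$. While $\mathcal C\cap L\ne\emptyset$, choose a nonzero $y\in L$ that is nonnegative on $\mathcal C\cap L$ and nonpositive on $M\mathcal D_0\cap L$, and replace $L$ by $L\cap y^\perp$. Discard the chosen vectors that vanish on both $V(R)$ and $M\mathcal D_0$, and append the others to $\mathbf z$.

This gives $\mathbf y=(y_1,\dots,y_m)$, with $m>p$, such that $\mathbf y$ is positive on $\mathcal C$ and $M\mathbf y$ is nonnegative on $\mathcal D$. Let $\mathbf a$ be the normalization of $M\mathbf y$. Let $G_k$ and $H_k$ be the null idempotents in $R$ of $\mathbf a$ and $\mathbf y$, respectively. Then $H_p=R$ and $H_m=0$.

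For $k>p$, let $j(k)$ be the least $j\ge1$ with $U_{j+1}\le H_k$, and put $Q_k=R_{j(k)}$. By Lemma 2.2, every $U_j$ is among $H_0,\dots,H_m$. Therefore,
$$U_{j(k)+1}\le H_k\le H_{k-1}\le U_{j(k)}. \tag{6}$$
In particular, $Q_{p+1}=T$. Define $\psi_k(v)=\langle a_k,v-v_R\rangle$ and, for $k\ge p$,
$$\Lambda_k=\{d\in V(S+T)\mid \operatorname{tr}d=0,\ Md\in V(H_k),\ \langle a_i,d_T\rangle=0\text{ for } i\le k\}.$$
For $d\in V(S+T)$ with trace zero, skew-symmetry gives
$$\langle y_k,Md\rangle+\psi_k(d)+\langle a_k,d_T\rangle=0. \tag{7}$$
If $k>p$ and $Md\in V(H_{k-1})$, then (6) shows that the first term equals $\langle(y_k)_{H_{k-1}},(Md)_{Q_k}\rangle$.

Put $k_0=p+1$ if the state is tied. Otherwise, let $k_0$ be the first $k$ with $H_k\ne R$. Call an index $k\ge k_0$ *critical* if some $d\in\Lambda_{k-1}$ satisfies
$$d_T\in K,\qquad (Md)_{Q_k}\in K,\qquad \psi_k(d)\ge0,\qquad (d_T,(Md)_{Q_k})\ne(0,0). \tag{8}$$

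**Step 2. Starting Move.** We choose an index $l\ge k_0-1$, such that no larger index is critical, and a move $\zeta_l$. There are four cases.

*Case (a): some index is critical.* Let $l$ be the last one, and let $\zeta_l=d$ satisfy (8) for $k=l$. Then $d_T\in K(G_{l-1})$. So the three terms of (7) are nonnegative, and hence zero. Thus,
$$(\zeta_l)_T\in K(G_l),\qquad (M\zeta_l)_{Q_l}\in K(H_l). \tag{9}$$
Also, $(Md)_T\in K$, since it is either $(Md)_{Q_l}$ or $0$. By (1), it is orthogonal to $d_T$, and $Md$ is nonnegative on $\mathcal D_0$. So $\zeta_l$ is a move.

In the remaining cases, no index is critical, and we put $l=k_0-1$.

*Case (b): the state is tied.* On $V(T)\times V(T)$, consider the bilinear form that takes $(u,v)$ and $(u',v')$ to $\langle u,v'\rangle+\langle u',v\rangle$. By (1), it vanishes identically on the subspace
$$\{(d_T,(Md)_T)\mid d\in V(S+T),\ Md\in V(R)\}.$$
Extend this to a maximal subspace $\mathcal L$ with the same property. The form has signature $(n,n)$, where $n=\dim V(T)$, so $\mathcal L$ is its own orthogonal complement for the form.

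The subspace $\mathcal L$ contains a nonzero $(u,v)\in K(T)\times K(T)$. Otherwise, separation would give an interior point of this cone in the complement of $\mathcal L$, which is $\mathcal L$ itself. Necessarily, $\langle u,v\rangle=0$.

By the Fredholm alternative, the system
$$z_R=u,\qquad (Mz)_{S+T}=v$$
is solvable if $\langle u,Md\rangle+\langle v,d\rangle=0$ for all $d\in V(S+T)$ with $Md\in V(R)$. This holds because $(u,v)\in\mathcal L$. Any solution is a move, and we take it as $\zeta_l$.

*Case (c): the state is not tied, and $k_0>p+1$.* Take $\zeta_l=y_{p+1}$. This is a move with $(\zeta_l)_R=0$. Since it was not discarded, $M\zeta_l$ does not vanish on $\mathcal D_0$.

*Case (d): the state is not tied, and $k_0=p+1$.* Put $y=y_{p+1}$, so that $y_R=y_T\in K(T)$. Let $V^0$ be the space of elements of $V(S)$ with trace zero; it contains $\mathcal D_0$. Put
$$Z=\{z\mid z_R\in V(T),\ Mz\perp V^0\},\qquad J=\{(Md)_T\mid d\in V^0,\ Md\in V(R)\}.$$
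Every $d$ in the definition of $J$ lies in $Z$. By the Fredholm alternative, $\{z_T\mid z\in Z\}$ is the orthogonal complement $J^\perp$ of $J$ in $V(T)$.

Since $p+1$ is not critical, (7) shows that $J\cap y_T^\perp\cap K=\{0\}$. Thus $J^\perp+\mathbb Ry_T$ meets the interior of $K(T)$. Adding a large multiple of $y_T$ and rescaling, we find an interior point $u_0\in y_T+J^\perp$. Put
$$\Pi=\{u\in K(T)\cap(y_T+J^\perp)\mid\operatorname{tr}u=\operatorname{tr}u_0\}.$$
Choose an affine map $u\mapsto z(u)\in y+Z$ with $z(u)_T=u$. By Kakutani's theorem, some $u\in\Pi$ minimizes $\langle Mz(u),\cdot\rangle$ over the compact convex set $\Pi$.

Since $\Pi$ contains an interior point of $K(T)$, Lagrange multipliers exist. That is, for some real $\sigma$ and some $d$ as in the definition of $J$, the element $(Mz(u)+Md)_T-\sigma T$ lies in $K$ and is orthogonal to $u$. Then $\zeta_l=z(u)+d$ satisfies (M1) and (M2), with $(\zeta_l)_T\neq0$. It satisfies (M3), because $M\zeta_l$ and $My$ agree on $\mathcal D_0$.

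**Step 3. Location of the Obstructions.** Call a move $z\in\zeta_l+\Lambda_l$ *admissible* if $H_l=R$ or $(Mz)_{Q_l}\in K$. Note that $H_l\ne R$ occurs only in Case (a), and that $\zeta_l$ is admissible.

Let $z$ be admissible, and let $d$ be an obstruction to $(\mathbf z,z)$, written as in (5). We claim that
$$d\in\Lambda_l,\qquad \langle a_i,d'\rangle=0\ \text{ for } i\le l. \tag{10}$$
Let $\mathbf a'$ and $\mathbf y'$ consist of the first $l$ terms of $\mathbf a$ and $\mathbf y$. By skew-symmetry,
$$\mathbf a'(d')+\mathbf a'(d'')+\mathbf y'(Md)=0. \tag{11}$$

The first term is nonnegative. If $l=p$, the second is zero, because $\mathbf a'$ is constant on $\Delta(T)$. If $l>p$, we are in Case (a) or (c), so $(\zeta_l)_T\in K(G_l)$. The definition of $\Lambda_l$ then gives $z_T\in K(G_l)$, and the second term is nonnegative.

For the third term, write $Md=v+v'$, with $v\in K(R)\setminus V(U)$ and $v'\in V(U)$. Here, $U$ is the sum of the classes of $(\mathbf z,z)$ that follow a certain class. We check that either $U\le H_l$ or $U$ is among $H_0,\dots,H_l$. This is clear if $H_l=R$. Otherwise, with $j=j(l)$, admissibility, (6), and (9) give
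$$Mz\in V(U_j),\qquad (Mz)_{R_j}\in K(H_l),\qquad R_j\not\le H_l.$$
So the classes before $R_j$ are not split, and $(Mz)_{R_j}$ has zero as its least eigenvalue. Its other spectral idempotents lie below $H_l$, as does $U_{j+1}$. Hence, $U$ is one of $U_2,\dots,U_j$, or $U\le H_l$.

If $U$ is among $H_0,\dots,H_l$, then $\mathbf y'(Md)$ is positive by Lemma 2.2. If $U\le H_l$, then $\mathbf y'(Md)=\mathbf y'(v)$ is nonnegative, and is zero only if $Md\in V(H_l)$.

Consequently, all three terms of (11) vanish, and $Md\in V(H_l)$. By Lemma 4.1, $d'_R\in K(G_l)$, so
$$\mathbf a'(d_T)=\mathbf a'(d'_R)+\mathbf a'(d'')=0.$$
Together with Lemma 4.2(i), this proves (10).

**Step 4. Successive Maximization.** Put $L_l=\Lambda_l$. For $k=l+1,\dots,m$, define
$$L_k=\{d\in L_{k-1}\mid Md\in V(U_{j(k)+1}),\ \operatorname{tr}d_T=0,\ \psi_k(d)=0\}.$$
Then $ML_k\subset V(H_k)$ for all $k\ge l$.

Given the move $\zeta_{k-1}$, let $\Sigma_k$ be the set of moves $z\in\zeta_{k-1}+L_{k-1}$ at which each of the three numbers $\theta_1((Mz)_{Q_k})$, $\operatorname{tr}z_T$, and $\psi_k(z)$ is at least as large as at $\zeta_{k-1}$. Let $\zeta_k$ be a lexicographic maximizer over $\Sigma_k$ of
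$$\Psi_k(z)=\big(\theta((Mz)_{Q_k}),\ \operatorname{tr}z_T,\ \psi_k(z)\big).$$

We first show that $\zeta_k$ exists. Put $\pi(z)=(z_T,(Mz)_{Q_k})$. On $\zeta_{k-1}+L_{k-1}$, the element $(Mz)_T$ is either constant or a component of $\pi(z)$. By (1) and (7), the numbers $\langle Mz,f\rangle$, for $f\in\mathcal D_0$, and $\psi_k(z)$ are affine functions of $\pi(z)$. Thus $\Sigma_k$ is defined in this affine space by closed conditions on $\pi(z)$. Hence, $\pi(\Sigma_k)$ is closed, and $\Psi_k$ is a continuous function of $\pi(z)$.

If $\pi(\Sigma_k)$ were unbounded, a limit of normalized points would be $\pi(d)$ for some $d\in L_{k-1}$ satisfying (8). This $d$ lies in $\Lambda_{k-1}$. For $k=l+1$, this is the definition of $L_l$. For $k>l+1$, it holds because $d_T\in K$ and $\operatorname{tr}d_T=0$ force $d_T=0$. Then $k$ would be critical, contrary to the choice of $l$. So $\pi(\Sigma_k)$ is compact, and $\zeta_k$ exists.

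Next, we prove the following statement by induction on $k>l$:
$$\text{if } z\in\zeta_k+L_k\text{ is a move, every obstruction } d\text{ to }(\mathbf z,z)\text{ lies in } L_k. \tag{12}$$
Such a $z$ belongs to $\Sigma_k$ and also maximizes $\Psi_k$. We first check that $d\in L_{k-1}$ and that $a_1,\dots,a_{k-1}$ vanish at $d'$.

For $k=l+1$, this is (10), once we know that $z$ is admissible. Suppose that $H_l\ne R$. If $Q_{l+1}=Q_l$, admissibility follows from the definition of $\Sigma_{l+1}$. Otherwise, (6) gives $H_l=U_{j(l)+1}$, and (9) gives $(Mz)_{Q_l}=0$.

For $k>l+1$, the induction hypothesis gives $d\in L_{k-1}$. Then $\operatorname{tr}d'_R=0$, so $d'_R=0$ and $\langle a_i,d'\rangle=\psi_i(d)$. This number is zero for $i\le l$ by (7), and for $l<i<k$ by the definition of $L_i$.

Lemma 4.1 now gives $\psi_k(d)=\psi_k(d')\ge0$. Also, $Md\in V(U_{j(k)})$ by (6). By Lemma 4.2, for small $\epsilon>0$, the point $z+\epsilon d$ lies in $\Sigma_k$, and none of the three components of $\Psi_k$ decreases. By maximality, none increases. Using Lemma 4.2(ii) again, we obtain $d\in L_k$. This proves (12).

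By (12), or by (10) if $l=m$, any obstruction $d$ to $(\mathbf z,\zeta_m)$ satisfies $Md\in V(H_m)=\{0\}$. This is impossible, so there is no obstruction.

**Step 5. Usefulness.** We have $\zeta_m\in\zeta_l+\Lambda_l$ and $\operatorname{tr}(\zeta_m)_T\ge\operatorname{tr}(\zeta_l)_T$. So $\zeta_m$ is useful whenever $(\zeta_l)_T\ne0$, which covers Case (d). In Case (c), $M\zeta_m$ and $M\zeta_l$ agree on $\mathcal D_0\subset V(S)$, so $\zeta_m$ is useful.

There remain Cases (a) and (b) with $(\zeta_l)_T=0$. Put $Q=Q_l$ in Case (a) and $Q=T$ in Case (b). Then $(M\zeta_l)_Q$ is a nonzero element of $K(H_l)$. By (6), $l<m$ and $Q_{l+1}=Q$. The first maximization does not decrease $\theta((Mz)_Q)$, and the later ones leave $(Mz)_Q$ fixed. Therefore, $(M\zeta_m)_Q$ is also a nonzero element of $K(H_l)$.

If $H_l\ne R$, then $Q\not\le H_l$, so this element is not a multiple of $Q$. If $H_l=R$, then the state is tied, $Q=T$, and $(M\zeta_m)_S=0$. So $M\zeta_m$ is positive at the element $T/\operatorname{tr}T-w$ of $\mathcal D_0$. In both cases, $\zeta_m$ is useful. □

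**Proof of Theorem 3.1.** Since $M\xi\in K$ and $\langle\xi,M\xi\rangle=0$, the one-term sequence $(\xi)$ is a state. Suppose that $d$ is an obstruction to it. Then $\xi+\epsilon d$ is a strategy for small $\epsilon>0$, and $Md$ lies in the cone $\mathcal C(\cdot)$ formed from the spectral idempotents of $M\xi$. By Lemma 2.1, this contradicts $\xi\in N_I(\Gamma)$.

Now apply Lemma 4.3 as long as $R\ne0$. The triple (4) takes only finitely many values, so the process ends with $R=0$. □

## 5. Appendix B: Limit Definition and Example

Myerson's definition can be transcribed literally. In a symmetric game, call a strategy $z$ *ε-proper* if, for some Jordan frame $(c_i)$,
$$z=\sum_i\rho_ic_i,\qquad Mz=\sum_i\sigma_ic_i,$$
where all $\rho_i>0$, and $\sigma_i>\sigma_j$ implies $\rho_i\le\epsilon\rho_j$. The next theorem shows that, up to payoff equivalence, our concept selects among the limits of such strategies. Its proof uses a spectral form of the perturbation of Kohlberg and Mertens (Ref. 20).

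**Theorem 5.1.** In a symmetric game, some element of $N_I(\Gamma)$ is a limit of ε-proper strategies as $\epsilon\to0$.

**Proof.** Let $r=\operatorname{tr}e$; we may assume that $r>1$. Put
$$\Phi_k=\{u\in K\mid e-u\in K,\ \operatorname{tr}u=k\}.$$
By Ky Fan's principle, $f_k(s)=\min_{u\in\Phi_k}\langle u,s\rangle$ is the sum of the $k$ least eigenvalues of $s$. Every minimizer is the sum of the spectral idempotents for the eigenvalues below $\theta_k(s)$ and an element of $K(E)$, where $E$ is the spectral idempotent for $\theta_k(s)$.

Fix $\epsilon\le1$, take $t_1,\dots,t_{r-1}\in(0,\epsilon/2]$, and put $\omega_k=t_1\cdots t_{k-1}$, with $\omega_1=1$. Let $z=\sum_k\omega_ku_k$, with $u_k\in\Phi_k$, be optimal in the symmetric game with strategy set $\sum_k\omega_k\Phi_k$. Then each $u_k$ minimizes $\langle\cdot,Mz\rangle$ over $\Phi_k$, so $z$ and $Mz$ have a common frame. If $\sigma_i>\sigma_j$ and exactly $n$ eigenvalues are at most $\sigma_j$, then
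$$\rho_i\le\sum_{k>n}\omega_k\le\epsilon\omega_n\le\epsilon\rho_j.$$
Thus $z/\operatorname{tr}z$ is ε-proper.

Put $g=f_2+t_2f_3+t_2t_3f_4+\cdots$, so that $f_1(Mz)+t_1g(Mz)=0$. For every optimal strategy $\xi$ of $\Gamma$,
$$t_1g(M\xi)\le\langle z,M\xi\rangle=-\langle\xi,Mz\rangle\le-f_1(Mz)=t_1g(Mz).$$
As $t_1\to0$, every cluster point of $z$ is therefore optimal and maximizes $g\circ M$ among the optimal strategies.

Now let $t_2,\dots,t_{r-1}$ tend to zero one after another, taking a cluster point each time. The resulting strategy maximizes $(f_1,\dots,f_r)\circ M$ lexicographically. So the closure of the set of ε-proper strategies meets $N_I(\Gamma)$. These intersections are compact and nested, and hence have a common point. □

Other limits can violate Theorem 3.4, as we now show.

**Example 5.1.** Let $X$ be a symmetric $2\times2$ matrix, and consider the following pair, in which both problems are strictly feasible:
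$$\begin{aligned}
\text{(P1)}\quad&\max\ X_{11}+x,\\
&\text{s.t. } \operatorname{tr}X+x\le1,\quad -2X_{12}\le0,\quad -x\le0,\quad X\succeq0,\ x\ge0,\\[4pt]
\text{(D1)}\quad&\min\ y_1,\\
&\text{s.t. } \begin{bmatrix}y_1-1&-y_2\\-y_2&y_1\end{bmatrix}\succeq0,\quad y_1-y_3\ge1,\quad y\ge0.
\end{aligned}$$
Let $E_{11},E_{22}$ be the diagonal matrix units. The optimal pairs are given by $X=(1-x)E_{11}$, $0\le x\le1$, and $y=(1,0,0)$. For all of them, $\lambda=3$, and the slack has eigenvalues $0,0,0,0,x,1$. By Theorem 3.4, the only proper solution has $x=1$.

In the coordinates $z=(X,x,y_1,y_2,y_3,\tau)$,
$$Mz=\left(\begin{bmatrix}y_1-\tau&-y_2\\-y_2&y_1\end{bmatrix},\ y_1-y_3-\tau,\ \tau-\operatorname{tr}X-x,\ 2X_{12},\ x,\ X_{11}+x-y_1\right).$$
A lexicographic strategy as in Theorem 3.1 is
$$\tfrac13(0,1,1,0,0,1),\quad (0,0,0,1,0,0),\quad (E_{11},-1,0,0,0,0),\quad (0,1,2,0,3,0),\quad (3E_{22},-1,0,0,0,1).$$

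Now let $s>0$ be small, and put $u=(1,s)^t$ and $v=(-s,1)^t$. Define $z$ by
$$X=\alpha uu^t+s^4vv^t,\qquad x=\sqrt s,\qquad y=(1-\delta,\ s,\ s^3),\qquad \tau=1-s^2,$$
where $\alpha$ and $\delta$ solve the linear equations
$$\tau-\operatorname{tr}X-x=-\delta,\qquad X_{11}+x-y_1=-\delta.$$
This system is nonsingular at $s=0$. It gives $\alpha\to1$ and $3\delta=(1+\alpha)s^2+s^4$. The matrix component of $Mz$ is $vv^t-\delta I$. Hence, $z$ and $Mz$ have a common frame, with the following eigenvalues.

| Component | Eigenvalue of $Mz+\delta e$ | Eigenvalue of $z$ |
|---|---|---|
| $u,\ y_1,\ \tau$ | $0$ | $1+o(1)$ |
| $x$ | $s^2-s^3$ | $\sqrt s$ |
| $y_2$ | $2s(\alpha-s^4)+\delta$ | $s$ |
| $y_3$ | $\sqrt s+\delta$ | $s^3$ |
| $v$ | $1+s^2$ | $s^4(1+s^2)$ |

For small $s$, the losses increase strictly down the table. So $z/\operatorname{tr}z$ is ε-proper with $\epsilon=2\sqrt s$. Its limit is $(E_{11},0,1,0,0,1)/3$, which corresponds to $x=0$. This is the only optimal pair whose slack does not have maximal rank. Thus, both parts (i) and (iii) of Theorem 3.4 fail for the literal limit definition.
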